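\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\TP}{\mathrm{TP}}
\allowdisplaybreaks

\title{Tight Price of Anarchy Bounds for Delegated Bidding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of divisible items to centers, such as food banks, that bid with artificial currency for the individuals they serve. Aggarwal, Mertzanidis, Psomas and Wang showed that the Trading Post mechanism has Price of Anarchy at most $2\ell$ for every $p$-mean welfare objective, where $\ell$ is the rank $r$ of the valuation matrix times its incoherence. They also gave $\Omega(\sqrt{\ell})$ lower bounds for utilitarian and egalitarian welfare. We close this gap and determine the dependence on $p$. The relevant parameter is $L=1+\sqrt{(r-1)(\ell-1)}\le \ell$. For utilitarian and egalitarian welfare, the Price of Anarchy is exactly $L$, for every rank and every incoherence. For any other fixed $p\neq0$ it is $(\kappa_p+o(1))L^{\theta}$, where $\kappa_p$ is explicit, $\theta=p$ for $p>0$, and $\theta=|p|/(1+|p|)$ for $p<0$. We also give a formula that is correct up to an absolute constant for all $p$, $r$ and $\ell$ at once. Finally, under the same budgets, the utilitarian Price of Anarchy of the First-Price auction is at least $\sqrt{\ell}$ times that of Trading Post. This answers a question of Aggarwal et al.
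\end{abstract}

\section{Introduction}

Feeding America distributes donated food through a market with artificial currency~\cite{Pre22}. The bidders are food banks, and each of them passes what it wins on to a population with varied needs. The market should therefore be judged by the welfare of people who never place a bid.

Aggarwal, Mertzanidis, Psomas and Wang~\cite{AMPW24} model this as follows. There are $n$ individuals, partitioned into groups $I_c$, and group $I_c$ is represented by a center $c$ with budget $|I_c|$. Each center maximizes the $p$-mean of its members' utilities, while the designer cares about the $p$-mean over everybody. The cases $p=1$, $p=0$ and $p=-\infty$ are utilitarian, Nash and egalitarian welfare. Their main theorem concerns the Trading Post mechanism, which splits every item in proportion to the bids on it. It bounds the pure Price of Anarchy by
\[
\Big(1+\max_c \frac{|I_c|}{n}\Big)\ell, \qquad \ell=\mu_0 r,
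\]
where $r$ and $\mu_0$ are the rank and the incoherence of the valuation matrix. They also prove an upper bound of $2$ at $p=0$, and lower bounds of $\Omega(\sqrt\ell)$ at the two ends of the range of $p$.

This leaves a quadratic gap at the ends. It also leaves open how a constant bound at $p=0$ turns into a polynomial one, and whether rank and incoherence matter only through their product. This paper settles these three questions.

\subsection{Our contribution}

Our main result (Theorem~\ref{thm:main}) describes the Price of Anarchy of Trading Post through two quantities:
\begin{equation}\label{eq:params}
L=1+\sqrt{(r-1)(\ell-1)},\qquad
\theta=\begin{cases} p & \text{if } 0\le p\le 1,\\ |p|/(1+|p|) & \text{if } -\infty<p<0,\\ 1&\text{if } p=-\infty.\end{cases}
\end{equation}
We have $r\le L\le r\sqrt{\mu_0}\le\ell$. For every $p$ we prove the upper bound $2^{1-\theta}L^\theta$. For $r\ge2$ this is at most $L$, and so it is always smaller than the bound displayed above.

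For utilitarian and egalitarian welfare, the Price of Anarchy is \emph{exactly} $L$. This equals $1+\sqrt{\ell-1}$ at rank two and equals $\ell$ when $\mu_0=1$. Thus both ends of the earlier gap occur, depending on the rank.

For every other fixed $p\ne 0$, the Price of Anarchy is $(\kappa_p+o(1))L^\theta$ as $L\to\infty$, where
\begin{equation}\label{eq:kappa}
\kappa_p=\big(\theta^\theta(1-\theta)^{1-\theta}\big)^{1/|p|}.
\end{equation}
For example, it is asymptotic to $\sqrt L/4$ at $p=1/2$ and to $\sqrt L/2$ at $p=-1$. In particular, it is sublinear in $\ell$ for every $p$ strictly between $-\infty$ and $1$.

To cover values of $p$ that vary with $L$, we show that the Price of Anarchy always lies between $\Lambda/11$ and $3\Lambda$, where
\begin{equation}\label{eq:Lambda}
\Lambda=L^\theta\min\Big\{1,\ \theta+\frac{1}{\theta\ln L}\Big\}\qquad(\Lambda=1\text{ for }p=0).
\end{equation}
Hence, as $L$ grows, it stays bounded if and only if $|p|=O(1/\log L)$. We do not determine its exact value for finite $L$ and $-\infty<p<1$. At $p=0$ our upper bound is the known bound of $2$.

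Two further results put these bounds in context. First, the growth rate $\ell^\theta$ already occurs when every center represents one individual (Theorem~\ref{thm:single}). It cannot be avoided by limiting the size of the centers, or by any budget rule that treats centers of equal size equally. Second, Aggarwal et al.\ ask whether the First-Price auction or Trading Post has the better utilitarian Price of Anarchy~\cite[footnote 2]{AMPW24}. Under proportional budgets, we prove a lower bound of $L\sqrt\ell$ for First-Price (Theorem~\ref{thm:hbw}), so Trading Post is strictly better. For $\mu_0=1$, the comparison is at least $\ell^{3/2}$ against exactly $\ell$.

The upper bounds combine three facts. Every center obtains its proportional share. On average, a center's utility in the optimum is at most twice its equilibrium utility. Finally, the largest possible total utility is at most $L$ times any one individual's value for all the items. The first two facts are known, and the third is a sharp inequality for incoherent matrices (Lemma~\ref{lem:incoherence}). The matching lower bounds all come from one family of two-center instances with exact equilibria.

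\subsection{Related Work}

\paragraph{Delegated allocation.} The closest work is~\cite{AMPW24}. We take from it the model, the use of incoherence, and the use of block matrices in lower bounds. Deligkas et al.~\cite{DFIMM26} study envy-based fairness for indivisible goods in a related two-level model.

\paragraph{The Trading Post mechanism.} The mechanism is due to Shapley and Shubik~\cite{SS77}. Zhang~\cite{Zha05} proves a tight utilitarian efficiency bound of $\Theta(1/\sqrt n)$ for the balanced game with $n$ players. Br\^anzei, Gkatzelis and Mehta~\cite{BGM22} show that equilibria are proportional and approximate Nash welfare within a factor of $2$. The two equilibrium inequalities in Lemma~\ref{lem:equilibrium} come from their arguments, which~\cite{AMPW24} adapts to centers. Their $e^{1/e}$ lower bound for the Fisher market mechanism has agents who hold their favorite goods cheaply and spend their budgets on goods they barely value. Our lower bounds use the same effect.

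\paragraph{Generalized means.} Online $p$-mean welfare maximization is studied by Barman, Khan and Maiti~\cite{BKM21} and by Huang, Lee, Shu and Wang~\cite{HLSW25}. The latter combine a bound on the average utility ratio with a floor on utilities, using H\"older's inequality. They obtain the competitive ratio $\tilde O(n^{|p|/(1+|p|)})$ for fixed $p\in[-1,0)$, and a logarithmic ratio for $|p|\le 1/\log n$. Our proof of the bound $2^{1-\theta}L^\theta$ for $p<0$ rests on the same principle. Sharp bounds on the ratio of two power means go back to Specht~\cite{Spe60} and to Cargo and Shisha~\cite{CS62}. Lemma~\ref{lem:specht} is a convenient estimate of their constant.

\section{Preliminaries}

We use the model of~\cite{AMPW24}. There are $m$ divisible items, each in unit supply, and $n$ individuals partitioned into nonempty groups $I_1,\dots,I_C$. Valuations form a nonnegative $m\times n$ matrix $A$ whose columns have Euclidean norm $1$. If individual $i$ receives a fraction $y_{j,i}$ of each item $j$, her utility is $\sum_j A_{j,i}y_{j,i}$.

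\medskip\noindent\textbf{Welfare.} For a nonnegative random variable $X$ with finite support, let $M_p(X)=(\E X^p)^{1/p}$. We let $M_0$ be the geometric mean and $M_{-\infty}$ the minimum. For $p\le 0$, $M_p(X)=0$ if $X$ takes the value $0$. We write $M_p^\alpha(x,x')$ for the $p$-mean of two numbers with weights $\alpha$ and $1-\alpha$. The welfare of a set of individuals is the $p$-mean of the utility of a uniformly random member, for a common $p\in[-\infty,1]$.

A center that receives a bundle $z\in[0,1]^m$ divides it so as to maximize the welfare of $I_c$. The maximum, denoted $F_c(z)$, is the center's utility. It is nondecreasing in $z$, and $F_c(tz)=tF_c(z)$ for $t\in[0,1]$.

\medskip\noindent\textbf{The Trading Post Mechanism.} Budgets are proportional: center $c$ has $|I_c|$ units of currency. In Trading Post ($\TP$), each center places nonnegative bids $b_{j,c}$ whose sum is within its budget, and receives the fraction $b_{j,c}/\sum_{c'}b_{j,c'}$ of item $j$. An item with no positive bid is not allocated. Scaling all budgets by a common factor does not change the game, so we usually take them to be $w_c=|I_c|/n$.

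\medskip\noindent\textbf{Highest-Bidder-Wins Auctions.} These auctions give each item to its highest bidder and break ties arbitrarily, possibly fractionally. As in~\cite{AMPW24}, a center gets nothing if its payment exceeds its budget. It also gets nothing if its bids on the items where it is a highest bidder, ties included, add up to more than its budget.

\medskip\noindent\textbf{Matrix Coherence.} Let $A$ have rank $r$, and let $P$ be the orthogonal projection onto its column space. The matrix is \emph{$\mu_0$-incoherent} if $P_{jj}=\|Pe_j\|_2^2\le \mu_0r/m$ for all $j$. With $\ell=\mu_0 r$, the condition reads $P_{jj}\le\ell/m$. Since $\sum_jP_{jj}=r$, we have $\ell\ge r$. Let $\mathcal W_{r,\ell}$ be the class of instances of rank $r$ that satisfy this condition.

\medskip\noindent\textbf{Price of Anarchy.} $\PoA_{p,r,\ell}(\mathcal M)$ is the supremum of the ratio of the optimal welfare of all $n$ individuals to their welfare in equilibrium. The supremum is over instances in $\mathcal W_{r,\ell}$ and pure Nash equilibria of $\mathcal M$. The quantity studied in~\cite{AMPW24} is $\PoA_{p,\ell}=\max_{r\le\ell}\PoA_{p,r,\ell}$.

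For $r=1$ we have $L=1$, and Lemma~\ref{lem:equilibrium} below shows that all equilibria of Trading Post are optimal. Elsewhere we assume $r\ge2$, so that $L\ge2$.

\section{A Negative Result for Highest-Bidder-Wins Auctions}

The following block structure is used both here and in the lower bounds for Trading Post.

\begin{lemma}\label{lem:blocks}
Let $\ell\ge r\ge 2$ with $\ell$ rational. There are a positive integer $k$ and a partition of $m=\ell k$ items into blocks $B_1,\dots,B_r$, with $|B_1|=k$ and $|B_2|=\dots=|B_r|$, such that
\[
\sum_{t=2}^r\sqrt{|B_t|}=(L-1)\sqrt k .
\]
Moreover, let $f_t=\one_{B_t}/\sqrt{|B_t|}$. Every instance whose column space is $\mathrm{span}\{f_1,\dots,f_r\}$ belongs to $\mathcal W_{r,\ell}$.
\end{lemma}

\begin{proof}
Choose $k$ so that $k'=k(\ell-1)/(r-1)$ is an integer, and let $B_2,\dots,B_r$ have size $k'\ge k$. Then $m=\ell k$ and $(r-1)\sqrt{k'}=(L-1)\sqrt k$. The $f_t$ are orthonormal, so $P=\sum_tf_tf_t^T$. For $j\in B_t$ this gives $P_{jj}=1/|B_t|\le1/k=\ell/m$.
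\end{proof}

The classes $\mathcal W_{r,\ell}$ grow with $\ell$. A lower bound that is continuous in $\ell$ therefore only needs to be proved for rational $\ell$.

\begin{theorem}\label{thm:hbw}
Let $\mathcal M$ be a Highest-Bidder-Wins auction with proportional budgets in which no center pays more than the sum of its bids, such as the First-Price auction. Then $\PoA_{1,r,\ell}(\mathcal M)\ge L\sqrt\ell$.
\end{theorem}

\begin{proof}
Take the blocks of Lemma~\ref{lem:blocks}. Each item has two centers, its \emph{owner} and its \emph{rival}.
\begin{itemize}
\item The owner of an item in $B_1$ represents four individuals with valuation $\one/\sqrt m$.
\item The owner of an item outside $B_1$ represents three individuals with valuation $f_1$.
\item The rival of an item in $B_t$ represents two individuals with valuation $f_t$.
\end{itemize}
This instance is in $\mathcal W_{r,\ell}$. Let every center bid its whole budget on its item, so that the owners win.

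We check that this is an equilibrium. A rival has budget $2$ and faces a bid of at least $3$ on every item, so it cannot obtain anything. An owner with budget $3$ values only the items of $B_1$, where it faces bids of $4$. An owner with budget $4$ faces a bid of $2$ on its own item and at least $3$ on every other item. It can therefore obtain at most one item, and it values all items equally.

The total utility in this equilibrium is $k/\sqrt m$. Giving every item to its rival yields total utility $\sum_t\sqrt{|B_t|}=L\sqrt k$. The ratio is $L\sqrt{m/k}=L\sqrt\ell$.
\end{proof}

\section{The Trading Post Mechanism}

We now state the main theorem, with $L$, $\theta$, $\kappa_p$ and $\Lambda$ as in \eqref{eq:params}--\eqref{eq:Lambda}.

\begin{theorem}\label{thm:main}
Let $r\ge2$ be an integer, let $\ell\ge r$, and let $p\in[-\infty,1]$.
\begin{enumerate}
\item[(a)] $\PoA_{p,r,\ell}(\TP)\le 2^{1-\theta}L^\theta$. For $p\in\{1,-\infty\}$, $\PoA_{p,r,\ell}(\TP)=L$.
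\item[(b)] For fixed $p\notin\{-\infty,0,1\}$, $\PoA_{p,r,\ell}(\TP)=(\kappa_p+o(1))L^\theta$ as $L\to\infty$, uniformly in $r$ and $\ell$.
\item[(c)] $\Lambda/11\le\PoA_{p,r,\ell}(\TP)\le3\Lambda$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:incoherence} shows where $L$ comes from. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. Two proofs are deferred to Appendix~\ref{app}.

\subsection{A Sharp Implication of Incoherence}\label{sec:incoherence}

The first step in the next proof, which bounds the entries of $A$ by the diagonal of $P$, is from~\cite[Lemma 3]{AMPW24}. We then also use the trace of $P$.

\begin{lemma}\label{lem:incoherence}
For every instance in $\mathcal W_{r,\ell}$ and every column $a$ of $A$,
\[
\sum_{j}\max_{i}A_{j,i}\le L\sum_j a_j .
\]
\end{lemma}

\begin{proof}
Let $d_j=\sqrt{P_{jj}}$ and $\tau=\sqrt{\ell/m}$, so that $d_j\le\tau$ and $\sum_jd_j^2=r$. Every column $v$ of $A$ is a unit vector fixed by $P$, and hence $v_j=\langle Pe_j,v\rangle\le d_j$. It therefore suffices to bound $\sum_jd_j$. We also have $1=\sum_ja_j^2\le\tau\sum_ja_j$.

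For every $j$ with $d_j>0$,
\[
0\le \frac{d_j-a_j}{d_j+a_j}\le1-\frac{a_j}{d_j}\le1-\frac{a_j^2}{\tau^2}.
\]
If $d_j=0$ then $a_j=0$. By Cauchy--Schwarz and $m=\ell/\tau^2$,
\[
\Big(\sum_j(d_j-a_j)\Big)^2\le\sum_j(d_j^2-a_j^2)\sum_{j:\,d_j>0}\frac{d_j-a_j}{d_j+a_j}
\le(r-1)\Big(m-\frac1{\tau^2}\Big)=\frac{(L-1)^2}{\tau^2}.
\]
Thus $\sum_jd_j\le\sum_ja_j+(L-1)/\tau\le L\sum_ja_j$.
\end{proof}

\subsection{Price of Anarchy of Trading Post: Upper Bounds}\label{sec:upper}

Fix an instance in $\mathcal W_{r,\ell}$, an equilibrium, and an optimal allocation. Throughout this subsection, all utilities are multiplied by $n/\min_i\sum_jA_{j,i}$, which does not affect ratios. Let $U_c$ and $V_c$ be the welfare of $I_c$ in the equilibrium and in the optimum. Drawing center $c$ with probability $w_c$ turns these into random variables $U$ and $V$. The overall welfare of the two allocations is $M_p(U)$ and $M_p(V)$, so we must bound
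\[
R=M_p(V)/M_p(U).
\]

\begin{lemma}\label{lem:equilibrium}
Let $D=\max\{V-U,0\}$. Then
\[
U\ge1,\qquad \E V\le L,\qquad \E[D/U]\le1 .
\]
In particular, $\E[V/U]\le2$ and $R\le L$.
\end{lemma}

\begin{proof}
Fix a center $c$, and let $Q_j$ be the total bid of the other centers on item $j$. Take a nonzero $z\in[0,1]^m$ and $\varepsilon>0$, and set $Q'=Q+\varepsilon\one$. Suppose that $c$ bids $w_cz_jQ'_j/\langle Q',z\rangle$ on each item $j$. These bids add up to $w_c$, and the share of item $j$ that they win is at least
\[
\frac{w_cz_j}{w_cz_j+\langle Q',z\rangle}\ge\frac{w_c}{w_c+\langle Q',z\rangle}\,z_j .
\]
The deviation is not profitable. Letting $\varepsilon\to0$ gives
\begin{equation}\label{eq:deviation}
F_c(z)\le U_c\Big(1+\frac{\langle Q,z\rangle}{w_c}\Big),
\end{equation}
which also holds for $z=0$.

Take $z=\one$. Since $\langle Q,\one\rangle\le1-w_c$, we get $U_c\ge w_cF_c(\one)=F_c(w_c\one)$. The bundle $w_c\one$ is enough to give every member of $I_c$ a $1/n$ fraction of every item. Under our scaling, this is worth at least $1$ to her. Hence $U_c\ge1$.

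Next, let $z^c$ be the total bundle of $I_c$ in the optimum, and let $q_j$ be the total equilibrium bid on item $j$. Since $V_c\le F_c(z^c)$, \eqref{eq:deviation} gives $w_cD_c/U_c\le\langle q,z^c\rangle$. Summing over $c$ gives $\E[D/U]\le\sum_jq_j\le1$.

Finally, $V_c$ is at most the average utility in $I_c$, because $p\le1$. So $\E V$ is at most the average scaled utility of all individuals, which is at most $L$ by Lemma~\ref{lem:incoherence}. The last two claims follow from $V\le U+D$ and $M_p(V)\le\E V$.
\end{proof}

We need two facts about means. In both, $p\notin\{-\infty,0,1\}$ and $\sigma=p/(1-p)$. For negative $p$ we write $s=-p$. In that case $\sigma=-\theta$, $s=\theta/(1-\theta)$ and $1+s=1/(1-\theta)$.

\begin{lemma}\label{lem:holder}
If $X\ge0$ and $W>0$, then $M_p(X)\le\E[X/W]\,M_\sigma(W)$.
\end{lemma}

\begin{proof}
For $p>0$, H\"older's inequality gives $\E X^p\le(\E[X/W])^p(\E W^\sigma)^{1-p}$. For $p<0$ we may assume $X>0$, and it gives $\E W^{-\theta}\le(\E[X/W])^\theta(\E X^{-s})^{1-\theta}$. Each of these rearranges to the claim.
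\end{proof}

\begin{lemma}\label{lem:specht}
If $1\le W\le L$, then $M_\sigma(W)\le\Lambda\, M_p(W)$.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}(a) and (c)]
For $p\in\{1,-\infty\}$ we have $\theta=1$ and $\Lambda=L$, and Lemma~\ref{lem:equilibrium} gives $R\le L$. For $p=0$, $R=M_0(V/U)\le\E[V/U]\le2$.

For $0<p<1$, H\"older's inequality gives
\[
\E[VU^{p-1}]\le(\E[V/U])^{1-p}(\E V)^p\le2^{1-p}L^p.
\]
Apply Lemma~\ref{lem:holder} with $X=V$ and $W=U^{1-p}$. Since $M_\sigma(W)=M_p(U)^{1-p}\le M_p(U)$, we obtain $R\le2^{1-p}L^p$.

For $-\infty<p<0$, apply Lemma~\ref{lem:holder} with $W=U$. Since $U\ge 1$ and $\theta\le s$,
\begin{equation}\label{eq:negative}
M_p(V)\le2(\E U^{-\theta})^{-1/\theta}\le2(\E U^{-s})^{-1/\theta}=2M_p(U)^{1+s}.
\end{equation}
Thus $R\le2M_p(U)^s$. We also have $R\le L/M_p(U)$. Raising these two bounds to the powers $1-\theta$ and $\theta$ and multiplying gives $R\le2^{1-\theta}L^\theta$. This proves the upper bound in (a).

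For the remaining cases of (c), let $W=\min\{U,L\}$. Then $\E[V/W]\le\E[V/U]+\E V/L\le3$. Lemmas~\ref{lem:holder} and~\ref{lem:specht} give
\[
M_p(V)\le3M_\sigma(W)\le3\Lambda M_p(W)\le3\Lambda M_p(U).\qedhere
\]
\end{proof}

The leading constant requires the full strength of $\E[D/U]\le1$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(b)]
Let $T=\E U^p$.

\smallskip\noindent\textbf{Case 1: $0<p<1$.} We have $V^p\le U^p+D^p$ and $0\le 1-U^{-p}\le(1-U^{-p})^{1-p}$. Therefore
\[
V^p=(V/U)^p+V^p(1-U^{-p})\le(V/U)^p+(U^p-1)+(DU^{p-1})^p(U^p-1)^{1-p}.
\]
By H\"older's inequality, $\E[DU^{p-1}]\le(\E[D/U])^{1-p}(\E D)^p\le L^p$. Take expectations above, using Jensen's inequality for the first term and H\"older's for the last:
\[
\E V^p\le2^p+(T-1)+L^{p^2}(T-1)^{1-p}.
\]
Here $T\ge1$, and the weighted AM--GM inequality gives
\[
T=(T-1)+1\ge\Big(\frac{T-1}{1-p}\Big)^{1-p}\Big(\frac1p\Big)^p=\frac{(T-1)^{1-p}}{\kappa_p^{\,p}}.
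\]
Dividing by $T$ yields $R^p\le2^p+(\kappa_pL^p)^p$, so $R\le(\kappa_p+o(1))L^p$.

\smallskip\noindent\textbf{Case 2: $p=-s<0$.} We may assume $R\ge\kappa_pL^\theta$, so that $R\to\infty$ with $L$. Note that $V>0$, because $M_p(V)\ge M_p(U)\ge1$. Let $B$ be the event that $U<u$, where
\[
u=M_p(U)\sqrt R=M_p(V)/\sqrt R,
\]
and let $\beta=\Pr[B]$. By Markov's inequality and the first inequality in \eqref{eq:negative},
\[
\beta\le u^\theta\,\E U^{-\theta}\le\big(2u/M_p(V)\big)^\theta=(2/\sqrt R)^\theta=o(1).
\]
Outside $B$ we have $U^{-s}\le u^{-s}=R^{-s/2}T$. Hence $\E[U^{-s}\one_B]\ge(1-o(1))T$. Moreover, $\E[(V/U)\one_B]\le\beta+\E[D/U]\le1+\beta$. Applying H\"older's inequality on $B$ and on its complement $\bar B$,
\begin{align*}
(1-o(1))T&\le\E[U^{-\theta}\one_B]\le(1+\beta)^\theta\big(\E[V^{-s}\one_B]\big)^{1-\theta},\\
1-\beta&=\E[V^\theta V^{-\theta}\one_{\bar B}]\le L^\theta\big(\E[V^{-s}\one_{\bar B}]\big)^{1-\theta}.
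\end{align*}
Together these give $\E V^{-s}\ge(1-o(1))(T^{1+s}+L^{-s})$. By weighted AM--GM,
\[
T^{1+s}+L^{-s}\ge\Big(\frac{T^{1+s}}{1-\theta}\Big)^{1-\theta}\Big(\frac{L^{-s}}{\theta}\Big)^\theta=\frac{T}{(\kappa_pL^\theta)^s}.
\]
Hence $R^s=T/\E V^{-s}\le(1+o(1))(\kappa_pL^\theta)^s$. All error terms are bounded in terms of $p$ and $L$ alone.
\end{proof}

\subsection{Price of Anarchy of Trading Post: Lower Bounds}\label{sec:lower}

Our instances have two centers, each of which cares almost only about its own set of items. The second center faces very little competition for its items. It wins them cheaply and spends the rest of its budget on the items of the first center.

\begin{lemma}\label{lem:two}
Let $h=L-1$, let $\alpha\in(0,1)$, and let $(a,b)$ be $(1,h)$ or $(h,1)$. For every $p\in[-\infty,1]$,
\begin{equation}\label{eq:rho}
\PoA_{p,r,\ell}(\TP)\ge\rho:=\frac{M_p^\alpha\big(a/\alpha,\ b/(1-\alpha)\big)}{M_p^\alpha\big(a,\ b/(1-\alpha)\big)}.
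\end{equation}
\end{lemma}

\begin{proof}
By continuity, assume that $\alpha$ and $\ell$ are rational, and take the blocks of Lemma~\ref{lem:blocks}. Centers $1$ and $2$ represent $\alpha n$ and $(1-\alpha)n$ individuals, where both numbers are multiples of $r-1$. Write $\bar c$ for the center other than $c$.

Each center has a \emph{home set} $S_c$. For $(a,b)=(1,h)$, let $S_1=B_1$ and $S_2=B_2\cup\dots\cup B_r$. For $(a,b)=(h,1)$, swap the two sets. If $k_c$ is the common size of the blocks in $S_c$, then
\begin{equation}\label{eq:home}
|S_1|/\sqrt{k_1}=a\sqrt k,\qquad|S_2|/\sqrt{k_2}=b\sqrt k.
\end{equation}
We first fix the bids, and then choose valuations that make them an equilibrium.

\paragraph{Bids.} For small $\delta>0$, center $c$ spreads a total of $\beta_{c,d}$ evenly over $S_d$, where
\[
\beta_{1,1}=\alpha-\delta^3,\qquad\beta_{1,2}=\delta^3,\qquad\beta_{2,1}=1-\alpha-\delta,\qquad\beta_{2,2}=\delta .
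\]
Both budgets are exhausted. The derivative of center $c$'s share of an item of $S_d$, with respect to its own bid on that item, is
\[
g_{c,d}=\frac{|S_d|\,\beta_{\bar c,d}}{(\beta_{1,d}+\beta_{2,d})^2}.
\]
As $\delta\to0$, both $g_{1,1}$ and $g_{2,1}$ have positive limits, while $g_{1,2}=\Theta(1/\delta)$ and $g_{2,2}=\Theta(\delta)$. Therefore
\[
\varepsilon_c:=\frac{g_{c,c}}{\sqrt{k_c}\;g_{c,\bar c}}=\Theta(\delta)\qquad\text{for }c=1,2.
\]

\paragraph{Valuations.} Assign the members of $I_c$ in equal numbers to the blocks in $S_c$. A member assigned to $B_t$ has valuation
\[
\nu_c\,(f_t+\varepsilon_c\one_{S_{\bar c}}),\qquad\nu_c=(1+\varepsilon_c^2|S_{\bar c}|)^{-1/2}.
\]
These $r$ vectors are nonnegative, have norm $1$, lie in the span of the $f_t$, and converge to $f_1,\dots,f_r$. For small $\delta$ they span the same space, so the instance is in $\mathcal W_{r,\ell}$.

\paragraph{Equilibrium.} A $p$-mean is at most the arithmetic mean. Hence, for every bundle $z$,
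\[
F_c(z)\le \widehat F_c(z):=\frac{\nu_c}{|I_c|}\Big(\sum_{j\in S_c}\frac{z_j}{\sqrt{k_c}}+\varepsilon_c\sum_{j\in S_{\bar c}}z_j\Big).
\]
Equality holds when $z$ is constant on $S_c$, as it is under our bids. Indeed, split the center's share of each home block evenly among the members assigned to it, and split everything else evenly among all members. Every member then has utility $\widehat F_c(z)$.

With the bids of $\bar c$ fixed, $\widehat F_c$ is an increasing concave function of the bids of $c$. By the choice of $\varepsilon_c$, all its partial derivatives are equal at the prescribed bids. These bids therefore maximize $\widehat F_c$ subject to the budget, and so they also maximize $F_c$. The profile is an equilibrium for every $p$.

\paragraph{Welfare.} Let $\delta\to0$. Center $1$ receives a fraction tending to $\alpha$ of $S_1$, and center $2$ receives a fraction tending to $1$ of $S_2$. By \eqref{eq:home}, their utilities tend to $a\sqrt k/n$ and $b\sqrt k/((1-\alpha)n)$. Giving each center its whole home set instead yields utilities tending to $a\sqrt k/(\alpha n)$ and $b\sqrt k/((1-\alpha)n)$. The welfare ratio of these two allocations tends to $\rho$.
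\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
For $p=1$, take $(a,b)=(h,1)$. Then $\rho=(h+1)/(\alpha h+1)$, which tends to $L$ as $\alpha\to0$. For $p=-\infty$, take $(a,b)=(1,h)$ and $\alpha=1/L$. Then $\rho=\min\{L,L\}/\min\{1,L\}=L$. This completes (a), and proves (c) for these two values of $p$. If $p=0$ or $h=1$, then $\Lambda\le2$ and (c) follows from $\rho\ge1$.

Now let $p\notin\{-\infty,0,1\}$ and $h>1$. Take $(a,b)=(h,1)$ if $p>0$, and $(a,b)=(1,h)$ if $p<0$. In both cases $(a/b)^p=h^{|p|}$. With $x=\alpha h^{|p|}$, expanding \eqref{eq:rho} gives
\[
\rho=M_p^\pi(1/\alpha,1),\qquad\text{where}\quad\pi=\frac{x}{x+(1-\alpha)^{1-p}}\ge\frac x{x+1}.
\]
This mean is increasing in $\pi$, so
\[
\rho\ge\frac1\alpha\Big(\frac{x+\alpha^p}{x+1}\Big)^{1/p}.
\]
Let $G=h^\theta$. For $0<t<G$, set $\alpha=t/G$ and $y=t^{|p|/\theta}$. Then $x=y$ if $p>0$, and $x=y\alpha^{-|p|}$ if $p<0$. In both cases the last bound becomes
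\begin{equation}\label{eq:lower}
\rho\ge\frac Gt\Big(\frac{y+\alpha^{|p|}}{y+1}\Big)^{1/|p|}.
\end{equation}

For (b), fix $t$ so that $y=(1-\theta)/\theta$. This is allowed once $L$ is large. Dropping the term $\alpha^{|p|}$ in \eqref{eq:lower} gives
\[
\rho\ge G\Big(\frac\theta{1-\theta}\Big)^{\theta/|p|}(1-\theta)^{1/|p|}=\kappa_p(L-1)^\theta .
\]

For (c), take $t=\max\{1,\min\{1/\theta,\ln G\}\}$, which is less than $G$. Since $t\ge1$ and $|p|\ge\theta$, we have $y\ge t$ and
\[
1-\alpha^{|p|}\le\min\{1,|p|\ln G\}\le|p|\,t .
\]
Hence $(y+1)/(y+\alpha^{|p|})\le1+|p|\le e^{|p|}$, and \eqref{eq:lower} gives $\rho\ge G/(et)$. Finally, $L^\theta/2\le G\le L^\theta$, and
\[
\frac1t=\min\Big\{1,\max\Big\{\theta,\frac1{\ln G}\Big\}\Big\}\ge\frac12\min\Big\{1,\ \theta+\frac1{\theta\ln L}\Big\}.
\]
Therefore $\rho\ge\Lambda/(4e)\ge\Lambda/11$.
\end{proof}

This also determines the one-parameter quantity of~\cite{AMPW24}.

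\begin{corollary}
For integers $\ell\ge2$, Theorem~\ref{thm:main} holds for $\PoA_{p,\ell}(\TP)$ with $\ell$ in place of $L$. In particular, $\PoA_{1,\ell}(\TP)=\PoA_{-\infty,\ell}(\TP)=\ell$.
\end{corollary}

\begin{proof}
The upper bounds use the instance only through Lemma~\ref{lem:equilibrium}, which remains true when $L$ is increased to $\ell$. For the lower bounds, take $r=\ell$.
\end{proof}

The instances of Lemma~\ref{lem:two} have a very large center. The last theorem shows that such a center is not needed for the growth rate $\ell^\theta$.

\begin{theorem}\label{thm:single}
Fix $p\in[-\infty,1]$ with $p\ne0$. Then $\PoA_{p,\ell}(\TP)=\Omega(\ell^\theta)$ even on instances in which every center represents exactly one individual.
\end{theorem}

\appendix
\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:specht}]
Let $K=M_\sigma(W)/M_p(W)$, $H=L^\theta$ and $\gamma=1/(1-\theta)$. Set $Y=W^\theta$ if $p>0$, and $Y=(L/W)^\theta$ if $p<0$. In both cases $1\le Y\le H$ and
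\[
K^\theta=\frac{(\E Y^\gamma)^{1-\theta}}{\E Y}.
\]
We have $\E Y^\gamma\le H^{\gamma-1}\E Y$ and $(\gamma-1)(1-\theta)=\theta$. Hence $K\le H/\E Y\le H$.

For the other term in the minimum, let $S=(H^\gamma-1)/(H-1)$. Then $H^{\gamma-1}\le S\le\gamma H^{\gamma-1}$. By convexity, $Y^\gamma\le1+S(Y-1)$. Taking expectations and applying weighted AM--GM,
\[
S\,\E Y\ge\E Y^\gamma+(S-1)\ge(\gamma\,\E Y^\gamma)^{1-\theta}\Big(\frac{S-1}\theta\Big)^\theta .
\]
This rearranges to
\[
K\le\theta\Big(\frac S\gamma\Big)^{(1-\theta)/\theta}\Big(1+\frac1{S-1}\Big).
\]
The middle factor is at most $H$, and $S-1\ge(\gamma-1)\ln H\ge\theta\ln H$. Thus $K\le H(\theta+1/\ln H)$. Since $\ln H=\theta\ln L$, the two bounds together give $K\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
We may assume that $\ell\ge3$ is an integer. Let $h=\ell-1$, and use the $m=\ell$ items $0,1,\dots,h$. The condition $P_{jj}\le\ell/m$ then holds for every valuation matrix. Each individual is her own center and has budget $1$.

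Consider any bids that exhaust all budgets and have at least two positive bids on every item. Let $q_j$ be the total bid on item $j$. Define the valuation of individual $i$ by normalizing the vector with entries
\[
\frac{q_j^2}{q_j-b_{j,i}}\quad\text{if }b_{j,i}>0,\qquad 0\quad\text{otherwise}.
\]
Her utility is concave in her bids. Its partial derivatives are equal and positive on the items she bids on, and are zero on the others. The bids are therefore an equilibrium, and it remains to choose them.

\smallskip\noindent\textbf{Case 1: $p<0$.} Each individual $j\in\{1,\dots,h\}$ bids $\delta$ on item $j$, bids $\delta^3$ on the next item in the cyclic order on $\{1,\dots,h\}$, and bids the rest on item $0$. Another $k=\lceil h^{1-\theta}\rceil$ individuals bid everything on item $0$.

As $\delta\to0$, the unnormalized values of individual $j$ for her three items are $\Theta(1/\delta)$, $\Theta(\delta)$ and $\Theta(1)$. Her valuation therefore tends to $e_j$, and her utility tends to $1$. The utility of each of the other $k$ individuals tends to $1/(k+h)$.

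Compare this with giving item $j$ to individual $j$ and splitting item $0$ evenly among the other $k$ individuals. For $p=-\infty$ we have $k=1$, and the welfare ratio tends to $h+1=\ell$. For $p=-s$ finite we have $k^{1+s}\ge h$, and the ratio tends to
\[
\Big(\frac{k(k+h)^s+h}{k^{1+s}+h}\Big)^{1/s}\ge2^{-1/s}\,\frac hk=\Omega(h^\theta).
\]

\smallskip\noindent\textbf{Case 2: $p>0$.} Each individual $j\in\{1,\dots,h\}$ bids everything on item $j$. Another $k=\lceil2h^{1+p}\rceil$ individuals bid $1/2$ on item $0$ and $1/(2h)$ on every other item. Then $q_0=k/2$, and $k/(2h)\le q_j\le k/h$ for $j\ge1$. Each of the first $h$ individuals has utility $1/q_j\le2h/k$.

Each of the other $k$ individuals has share $x_0=1/k$ of item $0$ and share $x_j\le1/k$ of item $j\ge1$. Her values are proportional to $q_j/(1-x_j)$, and her value for item $0$ is at most $1$. So her value for each item $j\ge1$ is at most $q_j/q_0\le2/h$, and her utility is at most $3/k$.

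Giving item $j$ to individual $j$ gives each of the first $h$ individuals utility $1$. The $p$-th power of the ratio of optimal to equilibrium welfare is therefore at least
\[
\frac{h}{k(3/k)^p+h(2h/k)^p}=\Omega(h^{p^2}),
\]
because both terms in the denominator are $O(h^{1-p^2})$. The ratio is $\Omega(h^p)$.
\end{proof}

\end{document}
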